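# The Classifier Learned by Newton Descent on the Logistic Loss Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data the logistic loss has no minimizer, so the optimization method decides which classifier is learned. Gradient descent selects the maximum margin classifier, which can be computed in polynomial time. We show that Newton descent, that is, LogitBoost with a linear base learner, admits no such description unless P = PSPACE. Every polynomial space computation can be encoded in a separable training set of polynomial size. Started at zero, Newton descent carries out the computation and then converges to a direction that reveals the answer. The same training set works for step halving, Armijo backtracking, and exact or Wolfe line search with steps at most one.

## 1. Introduction

LogitBoost (Friedman et al., 2000) reduces the logistic loss by repeated weighted least squares fits, with the Hessian supplying the weights. Sun et al. (2014) asked what is gained by using the Hessian. For weakly learnable, hence separable, data they proved a linear rate for Newton steps, against an $O(1/T)$ bound for gradient steps.

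That answer concerns the training loss, which on separable data does not determine the classifier. The experiments behind the question concern test error (Li, 2010), and Sigrist (2021) gives evidence that speed does not explain them. So one would like to know *which* classifier Newton descent selects. For first order methods the answer is a margin maximizer, and it is natural to look for an analogous principle.

We show that no efficiently computable principle exists, unless P = PSPACE. This already holds when the base learner is a linear function fitted exactly. LogitBoost is then Newton's method for logistic regression, also known as iteratively reweighted least squares. Table 1 gives the comparison.

*Table 1.* What is learned from separable data

| Method | Limit | Cost of finding it |
|---|---|---|
| Gradient descent | maximum $\ell_2$ margin | quadratic program |
| Coordinate boosting, vanishing shrinkage | maximum $\ell_1$ margin | linear program |
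| Newton descent with line search | can encode any PSPACE computation | PSPACE-hard (Theorem 1) |

We prove three statements: 1) the limiting direction is PSPACE-hard to find, even when it is promised to be close to one of two opposite vectors; 2) the hardness holds for every iterate whose average loss is below $0.47$, so it also covers the first classifier with small training loss; 3) neither conclusion depends on the details of the line search.

Two obstacles stand in the way. Newton descent moves all coordinates at once, whereas a computation must change one chosen bit at a time. Also, the step sizes are not under our control, and their effects must not accumulate over exponentially many operations. We overcome both by using the weight of an instance as a timer which Newton steps themselves can reset.

### 1.1. Related Work

**Implicit Bias.** The first row of Table 1 is due to Soudry et al. (2018); see also Ji & Telgarsky (2019). For the second, see Rosset et al. (2004) and Telgarsky (2013).

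**Convergence Rate.** Zozoulenko et al. (2026a; 2026b) extend the analysis of Sun et al. (2014) to other losses and to regularized Newton boosting. Karimireddy et al. (2018) and Doikov (2023) prove global linear rates for Newton-type methods on the logistic loss, with constants depending on the diameter of a sublevel set. None of these results identifies the limit on separable data.

**Computation by Optimization Methods.** Our geometry is the cube of Klee & Minty (1972). The idea of running a polynomial space computation along a monotone path of this cube is due to Adler et al. (2014), who designed a pivot rule for the purpose. Disser & Skutella (2015) and Fearnley & Savani (2015) proved hardness results for Dantzig's rule. The latter show that it is PSPACE-complete to find which optimum that rule returns, and theirs is the closest analogue of our theorem. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent, using a designed sequence of examples. Here the objective is one fixed smooth convex function, and there is no pivot rule or example order to design. We know of no earlier result of this type for Newton descent on the logistic loss.

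Section 2 gives the setup and the theorem. Section 3 explains the mechanism on a toy example, and Section 4 contains the proof.

## 2. Review of Newton Descent

**The Loss.** An instance with features $v_i$ and label $y_i=\pm1$ enters only through its margin $z_i=y_i v_i^\top w$. We therefore specify a training set by listing linear forms $z_i$. Let
$$L(w)=\sum_i\ell(z_i),\qquad \ell(z)=\log(1+e^{-z}),$$
and put $g=-\ell'$, $h=\ell''$ and $r=g/h=1+e^{-z}$.

**The Newton Direction.** A dot denotes the derivative along the Newton direction $\dot w$. This direction minimizes $\sum_i h_i(\dot z_i-r_i)^2$. Hence, in any linear coordinates,
$$\sum_i h_i(\dot z_i-r_i)\nabla z_i=0, \tag{1}$$
$$\sum_i h_i\dot z_i^2+\sum_i h_i(\dot z_i-r_i)^2=\sum_i h_ir_i^2=\sum_i e^{-z_i}. \tag{2}$$

**The Step Size.** We start at $w=0$ and update $w^+=w+\nu\dot w$ in exact arithmetic. Write $\varphi(\nu)=L(w+\nu\dot w)$, so that $-\varphi'(0)=\varphi''(0)=\sum_i h_i\dot z_i^2$.

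**Definition 1** (Admissible Steps)**.** Let $0<\theta<1$. A run is *$\theta$-admissible* if every step has $0<\nu\le1$, $\varphi(\nu)\le\varphi(0)$, and
$$\nu\ge\theta\quad\text{or}\quad\varphi'(\nu/\theta)\ge(1-\theta)\varphi'(0). \tag{3}$$

Condition (3) only excludes needlessly short steps. Consider backtracking from a shrinkage factor in $[\theta,1]$, with reduction factor in $[\theta,1)$ and Armijo constant in $[0,1-\theta]$. It is admissible, because by convexity $\varphi'\ge(1-\theta)\varphi'(0)$ at a rejected step. Exact line search on $(0,1]$ and Wolfe steps in $(0,1]$ are also admissible for small $\theta$.

**Theorem 1** (Hardness of the Limit)**.** *Fix $\theta$ and a language $\mathcal L$ in PSPACE. From a string $\xi$ one can compute in polynomial time a linearly separable training set with rational features, on which every $\theta$-admissible run has the following properties.*

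1. *$L\to0$, and $w/\|w\|$ converges to a unit vector $\bar w$ that does not depend on the step sizes.*
2. *$\bar w$ is within $2^{-|\xi|}$ of the first basis vector $e_1$ if $\xi\in\mathcal L$, and within $2^{-|\xi|}$ of $-e_1$ otherwise.*
3. *Every iterate with average loss below $0.47$ gives the test point $e_1$ the same label as $\bar w$ does. There is no such iterate among the first $2^{|\xi|}$.*

We call the sum of the step sizes taken so far the *time*. A quantity that moves monotonically at speed at least $V$ crosses an interval of length $D$ within time $D/V+1$. The letters $c,C$ denote positive constants, which may depend on $\theta$.

## 3. One-Wall Toy Example

### 3.1. Cooling

In the one-instance example of Sun et al. (2014), a large margin grows at unit speed. Let $H$ be minus that margin, so the loss is about $e^H$. We call $H$ the *heat*. Now add a linear term $\gamma H$, standing for the pull of the other instances. The Newton update becomes
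$$H^+=H-\nu(1+\gamma e^{-H})+D, \tag{4}$$
with $D=0$.

While $e^H\gg|\gamma|$, the heat falls at unit speed whatever the pull. If $\gamma>0$, the margin runs away once $e^H$ drops below $\gamma$. The instance is thus a timer. If $\gamma<0$, the timer never fires.

**Lemma 2** (Negative Pull)**.** *If $\gamma<0$, $D\ge0$ and $\nu\le1$ in (4), then $e^{H^+}\ge\min(e^H,|\gamma|)$.*

*Proof.* From $e^a\ge1+a$ we get $e^{H^+}\ge(1-\nu)e^H+\nu|\gamma|$. ∎

### 3.2. Reheating

To reset the timer we replace the instance by a group. Let $X,u$ be affine functions, let $s>0$, and let $q_1<\dots<q_K$ be integers, called *kinks*. Consider the margins
$$f_j=sX-\sum_{l\le j}(u-q_l),\qquad j=0,\dots,K. \tag{5}$$
Their total weight is $\Phi=\sum_je^{-f_j}=e^{-S}$, where
$$S=sX-\psi(u),\qquad \psi(u)=\log\sum_j\exp\sum_{l\le j}(u-q_l)\ge0.$$
Let $J$ be a random index with probabilities $e^{-f_j}/\Phi$. Then $\psi'=\mathbb EJ$ and $\psi''=\operatorname{Var}J$.

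**Lemma 3** (Curvature)**.** *We have $\mathbb E|J-\mathbb EJ|\le2\psi''$. If $u$ is at distance $d$ from the nearest kink, then $\psi''(u)\le Ce^{-d}$. If $d\le1$, then $\psi''(u)\ge c$.*

*Proof.* For an independent copy $J'$, we have $\mathbb E|J-\mathbb EJ|\le\mathbb E|J-J'|\le\mathbb E(J-J')^2=2\psi''$. Consecutive probabilities have ratio $e^{u-q_j}$. So an index at distance $i$ from the mode has probability at most $e^{-id-i(i-1)/2}$ times that of the mode. This gives the upper bound. If $d\le1$, the mode and one neighbour both have probability at least $c$. ∎

Put $\delta=\dot S$. Then $\dot f_j=\delta-(j-\psi')\dot u$, and therefore
$$\sum_je^{-f_j}(\dot f_j-1)\nabla f_j=\Phi(\delta-1)\nabla S+\Phi\psi''\dot u\nabla u,\qquad \sum_je^{-f_j}\dot f_j^2=\Phi(\delta^2+\psi''\dot u^2). \tag{6}$$
A step changes $S$ exactly as follows:
$$S^+=S+\nu\delta-D,\qquad D=\int_u^{u^+}(u^+-v)\psi''(v)\,dv\ge0. \tag{7}$$
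Thus a long step through a run of kinks *raises* the heat. By placing the kinks we choose which timers are reset, and hence which one fires next.

## 4. The General Analysis

### 4.1. Programs on a Cube

There are $n$ *levels*. A *state* is a vector $\sigma\in\{0,1\}^n$ with $\sigma_n=0$. Level $k$ is *improving* if $\sigma_k+\dots+\sigma_n$ is even. Flipping $\sigma_m$ reverses this status exactly for the levels $k\le m$.

A *program* consists of positive even weights $a_2,\dots,a_{n-1}$ and a table $\pi$. The *key* of a state is $\sum_{k=2}^{n-1}a_k\sigma_k$. The table maps each even integer up to the largest key to a level in $\{2,\dots,n\}$.

Starting from $\sigma=0$, the program alternately flips level 1 and level $\pi(\text{key})$. It halts when the latter is $n$. It is *legal* if it flips only improving levels. For level 1 this is automatic.

**Lemma 4** (Programs Are Universal)**.** *From $\xi$ one can compute in polynomial time a legal program with polynomially bounded weights that halts after at least $2^{|\xi|}$ flips. In its final state, $\sigma_2=1$ if and only if $\xi\in\mathcal L$.*

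*Proof.* Take a polynomial space machine for $\mathcal L$ with a binary tape, padded to run for at least $2^{|\xi|}$ steps. Divide the levels $2,\dots,n-1$, from low to high, into four groups: *control*, *tape*, *fuel* and *reserve*. Control and fuel have logarithmic size, and the other two have polynomial size. Choose mixed radix weights so that the key reveals every control and fuel bit, together with two *counts*: the numbers of ones in the tape and in the reserve.

Read the statuses of a group as a binary number, with improving meaning 1 and the lowest level least significant. Flipping the lowest improving level of the group decrements this number. The fuel and reserve numbers start at their maxima. A reserve flip made when the fuel is zero restores the fuel to its maximum.

*The controller.* We use an automaton with polynomially many states and with $\xi$ built in. Each nonhalting state requests one tape or reserve flip. The automaton then sees the counts and moves to a state that records them. By comparing counts it learns the value of the flipped bit.

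A tape cell is a pair of adjacent levels holding equal bits. The automaton reads a cell by flipping its lower bit twice. It changes a cell by flipping the lower bit and then the upper bit. All other cells have even sum. So the status of a requested tape level is determined by the key and the automaton's state.

The automaton first writes $\xi$ and then works in cycles. In cycle $i$ it simulates one machine step and updates a copy of $i$ on the tape. It then requests the lowest improving reserve level, whose position is that of the lowest 1 in $i$. We make the reserve long enough for the whole computation.

*The table.* The control group holds two registers for automaton states and a phase bit. The initial state is encoded by zeros. The halting states are encoded so that level 2, the lowest bit of the first register, holds the answer. The key determines a *wanted* level by the first applicable rule.

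- In phase 0, if the first register holds a halting state, it is $n$.
- In phase 0, if the counts are those recorded in the first register, it is the requested level.
- In phase 0 otherwise, it is the first bit of the second register that differs from the successor state, or the phase bit if there is none.
- In phase 1, it is the first bit of the first register that differs from the second, or the phase bit if there is none.

The table names the wanted level except in two cases: the wanted level is a non-improving control or tape level, or it is a reserve level and the fuel is positive. In those cases it names the lowest improving fuel level.

One fuel flip makes a wanted control or tape level improving. The number of wanted flips between refills is bounded by a polynomial independent of the fuel size. So a fuel group of logarithmic size never runs out too early. ∎

### 4.2. The Training Set

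Fix the program of Lemma 4 and put $a_1=1$. Let $M$ be an integer exceeding $|\xi|$, $n$, $\sum_ka_k$ and a large constant depending on $\theta$. Asymptotic notation refers to $M\to\infty$. Set
$$\varepsilon=M^{-3},\quad \Lambda=M^2,\quad R=M^{10},\quad T=M^{13},\quad G=M^{14}\log2,$$
$$b_*=2^{M^{15}},\quad \omega=2^{-M^{16}},\quad \varrho=M^{-20},\quad B=2M^{40}.$$
Let $s_1=e^G$, and $s_k=e^{2G}$ for $k\ge2$. A quantity is *moderate* if it is at most $\omega^{-o(1)}$ in size. It is *negligible* if it is smaller than every fixed power of $\omega$.

**The Cube.** For $x\in\mathbb R^n$, with $x_0=0$, define
$$X_k^0=x_k-\varepsilon x_{k-1},\qquad X_k^1=1-x_k-\varepsilon x_{k-1}\quad(k<n),\qquad u=B\sum_{k<n}a_kx_k.$$
Given a state $\sigma$, the functions $X_k=X_k^{\sigma_k}$ are affine coordinates. Their common zero is the *vertex* $\sigma$. Since $x_k=\sigma_k+(-1)^{\sigma_k}(X_k+\varepsilon x_{k-1})$,
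$$\alpha_k:=\frac{\partial x_n}{\partial X_k}=(-1)^{\sigma_k+\dots+\sigma_n}\varepsilon^{n-k},\qquad \beta_k:=\frac{\partial u}{\partial X_k}=\pm B(a_k+o(1))\quad(k<n),$$
and $\beta_n=0$. So level $k$ is improving exactly when $\alpha_k>0$, and $|\alpha_k|\ge e^{-\Lambda/4}$. At the vertex, $u=u_\sigma+o(B)$, where $u_\sigma=B(\sigma_1+\text{key})$.

**The Kinks.** For each integer $0\le i<\sum_ka_k$, *cluster $i$* consists of the $n+1$ *blocks*
$$B(i+\tfrac12)+[2lR,(2l+1)R],\qquad l=0,\dots,n.$$
Assign them in order to the levels $1,2,\dots,n,1$. If $i$ is even, delete the block of level $\pi(i)$. The kinks of a level are the integers in its blocks.

**The Walls.** For each level $k$ and each of its sides $X=X_k^0,X_k^1$, take the functions (5) with scale $s_k$ and the kinks of level $k$. Level $n$ has only side 0. Add the function
$$f_*=b_*\Big(1+\varrho\sum_ks_kX_k^0\Big).$$
These affine functions $f_i(x)$ are the *walls*. The $n$ walls $s_kX_k^0$ are the *anchors*, indexed by $k$. Each of the other $P$ walls has $b_i:=f_i(0)\ge B/4$. We have $R\le P=O(M^{12})$, and all wall coefficients are moderate.

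**The Instances.** The parameter $w$ has one coordinate $w_i$ per wall. Define linear forms $x$, $\tau_i$ and $\lambda$ in $w$ by
$$w_k=s_kX_k^0(x)\ \text{ for anchors},\qquad w_i=f_i(x)+b_i(\tau_i-1)\ \text{ otherwise},\qquad \lambda=\frac{\omega x_n}{2P}.$$
Let $\kappa$ be a rational of polynomial length within $\omega$ of $\log2$. The training set contains:

- one instance with margin $w_i$ for each wall;
- three *pins* with margins $\kappa\tau_i+\lambda$, $\kappa\tau_i+\lambda$ and $-\kappa\tau_i+2\lambda$ for each wall that is not an anchor.

These $4P+n$ instances can be written down in polynomial time. All margins are positive when $x_k=1/2$ for $k<n$, $\tau_i=1$ and $\lambda=1$. So the data are separable.

Write $Q(\tau,\lambda)$ for the loss of three pins. The function $Q(\cdot,0)$ has the nondegenerate minimum $\log(27/4)$ at $\tau=1+O(\omega)$. There $Q_\lambda=-2$ and $Q_{\lambda\lambda}=4/3$. Since $h$ is even, $Q_{\tau\lambda}=O(|\lambda|)$ everywhere.

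The Hessian of $L$ is positive definite and its gradient never vanishes. Hence (3) bounds the step sizes below on any compact set. Every phase below that has bounded duration and bounded iterates therefore ends after finitely many steps.

Given $\sigma$, let $\Phi_k,S_k,\psi_k,\delta_k,D_k$ be the quantities of Section 3.2 for level $k$ and side $\sigma_k$. Define the heat $H_k$ and the pull $\gamma_k$ by
$$H_k=\log(s_k\Phi_k/\omega),\qquad \delta_k=1+\gamma_ke^{-H_k}.$$
By (7), each $H_k$ obeys (4) exactly. Level $k$ is *held* if $H_k\ge-\Lambda$.

A point is *tame* if $L\le P\log(27/4)+\omega$ and $x_n\le2$. Since $Q(\tau,\lambda)\ge Q(\tau,0)-4\max(\lambda,0)$, a tame point satisfies
$$|\tau_i-1|=O(\sqrt\omega),\qquad \sum_ie^{-f_i}=O(\omega),\qquad x\in[0,1]^{n-1}\times[0,2]. \tag{8}$$
At a tame point, each held level has $0\le X_k=(S_k+\psi_k)/s_k\le e^{-G/2}$.

**Definition 2** (Ready Iterate)**.** Suppose the program is in state $\sigma$, has just flipped level $j$ (if any), and names level $m$ next. An iterate is *ready* for this move if it is tame, $|u-u_\sigma|\le0.3B$, and
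$$H_m=G+O(T),\qquad H_k=2G+O(T)\quad(k\ne m,j).$$

Here $m$ is improving and $j$ is not. If $m\ne1$, then $j=1$.

### 4.3. Starting from Zero

**Lemma 5** (Start)**.** *The run reaches an iterate that is ready for the first move. Until then $0\le\lambda\le\omega$.*

*Proof.* Write $\tau_i=w_i/b_i-\sum_kc_{ik}w_k$, with $k$ ranging over the anchors. Then $c_{*k}=\varrho$, and $|c_{ik}|\le8/B$ for $i\ne*$. In particular $\sum_{i\ne*}|c_{ik}|=o(\varrho)$.

Put $\chi_i=\min(1,b_i^2h(w_i))$. Call wall $i$ *released* if $w_i\ge M^{17}$, in which case $\chi_i$ is negligible. We maintain three invariants.

- All coordinates of $w$ are nonnegative, and all $\tau_i$ lie in $[-0.1,1.3]$.
- Each anchor has $w_k\le\log(1/\omega)+O(M^2)$ and $g(w_k)\ge c\varrho\chi_*$.
- Either $\chi_*=1$, or all non-anchor walls other than $*$ are released.

They imply $0\le\lambda\le\omega$. By (2) they also imply $\dot\lambda=O(1)$ and $\dot\tau_i=O(\sqrt P)$.

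Let $F_i=-(Q_\tau+Q_{\tau\tau}\dot\tau_i+Q_{\tau\lambda}\dot\lambda)$, evaluated at $(\tau_i,\lambda)$. Equation (1) reads
$$h(w_i)(\dot w_i-r(w_i))=F_i/b_i,\qquad h(w_k)\dot w_k=g(w_k)-\sum_ic_{ik}F_i+O(\omega/s_1). \tag{9}$$
With $\eta_i=r(w_i)/b_i-\sum_kc_{ik}\dot w_k$, the first equation gives
$$\dot\tau_i=\eta_i+\frac{F_i}{b_i^2h(w_i)},\qquad F_i=\big(-Q_\tau-Q_{\tau\tau}\eta_i+O(\omega)\big)\frac{b_i^2h(w_i)}{b_i^2h(w_i)+Q_{\tau\tau}}. \tag{10}$$
Thus $|F_i|\le C\chi_i(1+|\eta_i|)$. The invariants and (9) now give $\max_k|\dot w_k|\le C+Cn\varrho\max_k|\dot w_k|$. So $\dot w_k=O(1)$ and $\eta_i=o(1)$.

*Unreleased walls.* Here $\tau_i=o(1)$ and $-Q_\tau=\kappa/2+o(1)$. So $F_i=\Theta(\chi_i)$ is positive, and
$$\dot w_i=1+e^{-w_i}+\Theta\big(\min(e^{w_i}/b_i,\ b_i)\big).$$
Hence wall $i$ is released by time $\log b_i+M^2+O(1)$. Also $w_*\le t+O(1)$ at times $t\le\log b_*-M^2$, so $\chi_*=1$ until then. This is long after the other walls are released, as their $\log b_i$ are $O(M^{14})$.

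*Released walls.* On $[-0.1,1.3]$ we have $0.2\le h(\kappa\tau)\le0.25$. Hence $-Q_\tau/Q_{\tau\tau}=\mu(1-\tau)+O(\omega)$ with $\mu\in[0.8,1.25]$.

By (10), up to $O(\omega)$, $\dot\tau_i$ is a convex combination of this value and $\eta_i$, and it equals this value for a released wall. So $\tau_i$ stays in the interval. After release, each step multiplies $|\tau_i-1|$ by at most $1-0.75\nu$, with additive error $O(\nu\omega)$. A released wall stays released: if $\tau_i\le1/2$ then $\dot w_i>0$, and otherwise $w_i^+\ge b_i/3$.

*Anchors.* Until $*$ is released, $\chi_*$ does not increase, and $\sum_ic_{ik}F_i$ is $\Theta(\varrho\chi_*)$ up to a negligible term. By (9), an anchor increases only when $g(w_k)=\Omega(\varrho\chi_*)$, and then by at most 3. It decreases only when $g(w_k)=O(\varrho)$, and then by $O(1)$. This preserves the invariants. The anchors are $O(\log M)$ while $\chi_*=1$, and so they are $O(M^2)$ up to the release of $*$.

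From then on $\dot w_k=1+e^{-w_k}+O(\omega e^{w_k}/s_1)$. Take the first iterate after a further time $\log(1/\omega)+M$. There
$$M-1\le w_k-\log(1/\omega)\le O(M^2),\qquad |\tau_i-1|\le\omega^{0.7}.$$
This iterate is tame, with $u=o(1)$ and $H_k=\log s_k-O(M^2)$. So it is ready. ∎

### 4.4. The Newton Direction near an Edge

Let $\sigma'$ be $\sigma$ with level $m$ flipped, and put $A=\sum_{k\ne m}\Phi_k\psi_k''(u)$.

**Lemma 6** (Local Equations)**.** *At a tame iterate, $|\dot\tau_i|\le\omega^{0.4}$ and $\dot\lambda=O(1)$. Suppose also that all levels except possibly $m$ are held. There is a number $p=O(1)$ with the following properties.*

*(a) If $|u-u_\sigma|\le0.4B$, then $\gamma_k=p\alpha_k+O(e^{-G/2})$ for all $k$.*

*(b) If $m<n$ and $u$ is at least $0.2B$ from both $u_\sigma$ and $u_{\sigma'}$, then*
$$\gamma_k=p\Big(\alpha_k-\frac{\alpha_m\beta_k}{\beta_m}\Big)+O(e^{-G/2})\quad(k\ne m),\qquad \frac{A\dot u}{\omega}=\frac{p\alpha_m}{\beta_m}+O(e^{-G/2}).$$

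*In both cases, $|\delta_k|\le e^{2\Lambda}$ for $k\ne m$, and $\|\dot w\|\le\omega^{-2}$. The step is of one of two kinds:*

- *ordinary, meaning $0.9\le p\le1.1$;*
- *fast, meaning $\dot\lambda\ge0.1$ and $\dot X_m=(1+o(1))\dot x_n/\alpha_m$, so that $|\dot X_m|\ge1/\omega$.*

*The next iterate is tame if $S_n$ and $S_n+\nu\delta_n$ are at most $s_n/2$, and in particular if level $n$ is held.*

*Proof.* Use the coordinates $(x,\tau)$. Both sums on the left of (2) are $O(P)$. The pins have $h\ge c$, so $\dot\lambda=O(1)$. By (8), each wall has $h_i|\dot w_i-r_i|=O(\sqrt{\omega P})$. Since $Q_\tau=O(\sqrt\omega)$ and $Q_{\tau\lambda}=O(\omega)$, the $\tau_i$ component of (1) gives $|\dot\tau_i|\le\omega^{1/2-o(1)}$.

The $x$ component of (1) is
$$\sum_ih_i(\dot w_i-r_i)\nabla f_i=p\,\omega\nabla x_n,\qquad p=1-\tfrac23\dot\lambda+o(1).$$
Replace $h_i,\dot w_i,r_i$ by $e^{-f_i},\dot f_i,1$. The error is at most $\omega^{0.4}(\omega+\sum_ie^{-f_i}|\dot f_i|)$.

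Since $\sum_ie^{-f_i}\dot f_i^2=O(P)$, walls of negligible weight contribute negligibly. These include wall $*$, the sides opposite to $\sigma$, and in case (b) both sides of level $m$. In case (a) every $\psi_k''$ is negligible, and by (6) so is $\Phi_k\psi_k''\dot u$.

Now apply (6) and take components in the basis $\nabla X_k$:
$$\gamma_k+\beta_k\Big(\frac{A\dot u}{\omega}-\sum_l\frac{\gamma_l\psi_l'}{s_l}\Big)=p\alpha_k+\text{error}.$$
In case (a) the term $A\dot u$ is omitted. In case (b), $\gamma_m$ is replaced by 0 throughout. By Lemma 3 the error is at most $\omega^{1/3}(1+\sum_l|\gamma_l|+A|\dot u|/\omega)$. The coefficients $\psi_l'/s_l$ are at most $M^{O(1)}e^{-G}$. Solving the system, starting with $k=m$ in case (b), gives (a) and (b).

For held levels it follows that $\gamma_k=O(M)$ and $|\delta_k|\le e^{2\Lambda}$. So for $k\ne m$,
$$\dot X_k=(\delta_k+\psi_k'\dot u)/s_k=O(e^{-G/2})(1+|\dot X_m|).$$
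Thus $\dot x_n=(1+o(1))\alpha_m\dot X_m+o(1)$. As $\dot x_n=2P\dot\lambda/\omega$, this bounds $\dot w$, and it shows that the step is fast if $p<0.9$. If $p>1.1$, then $\dot\lambda\le-0.1$, and $\dot X_m$ is huge with sign opposite to $\alpha_m$. This contradicts (a) or (b).

Finally, the loss stays below the tame bound along the step, by convexity. If $x_n$ reached 2, (8) would give $X_n\ge1$ and $S_n>s_n/2$ at that point. By (7) this is impossible. ∎

For steps that stay within $0.4B$ of $u_\sigma$, each $D_k/\nu$ is negligible. We omit these terms below.

### 4.5. One Move of the Program

**Lemma 7** (One Flip)**.** *From an iterate that is ready for a move with $m<n$, the run reaches, through tame iterates, one that is ready for the next move.*

*Proof.* There are three phases. Throughout, a level with $H_k\ge G/2$ has $\delta_k=1+O(e^{-G/3})$.

**Landing.** This phase lasts while $e^{H_j}<|\alpha_j|/4$, and it is empty if there is no $j$. Apply Lemma 6(a) with $j$ as the exceptional level. Since $\alpha_j<0$, the heat $H_j$ rises at speed at least $|\alpha_j|e^{-H_j}/2\ge2$ in ordinary steps, and at least $1/\omega$ in fast steps. In particular $S_j$ decreases, so $u$ stays within $0.4B$ of $u_\sigma$.

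Split the range of $H_j$ at $-3G$ and $-2\Lambda$. The three pieces have lengths at most $e^{2G}$, $3G$ and $2\Lambda$. The speeds on them are at least $e^{2.5G}$, $e^\Lambda$ and 1. So the phase takes time $O(\Lambda)$, and afterwards all levels are held.

**Waiting.** Now let $m$ be the exceptional level. This phase ends at the last iterate before $|u-u_\sigma|$ first exceeds $0.3B$.

While $H_m\ge\Lambda$, it falls at speed $1+O(e^{-\Lambda})$. Below $\Lambda$ it falls at speed at least $1+\alpha_me^{-H_m}/2$ in ordinary steps, and at least $1/\omega$ in fast steps. The same splitting shows that this second part takes time $O(\Lambda)$. So the phase takes time $G+O(T)$.

The fast steps take total time at most $\sqrt\omega$, because $H_m$ is monotone and has moderate range. Lemma 2, applied to the ordinary steps, therefore keeps $e^{H_j}\ge(1-o(1))|\alpha_j|/4$. At the end of the phase,
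$$H_k=G+O(T)\qquad(k\ne m,j). \tag{11}$$

**Crossing.** This phase ends at the first iterate with $|u-u_{\sigma'}|\le0.3B$. We prove by induction over its steps that

(I) all levels $k\ne m$ are held, and $|\nu\delta_k|\le C$ for them.

Under (I), the first step is governed by Lemma 6(a) and the later ones by Lemma 6(b). So $u$ moves monotonically toward $u_{\sigma'}$, by at most $MB$ in total. Put $W=\omega|\alpha_m/\beta_m|\ge\omega e^{-\Lambda/2}$. After the first step, each step is fast or has $A|\dot u|\ge0.8W$. In particular,
$$A\le\omega e^{-0.9R}\quad\Longrightarrow\quad|\dot u|\ge e^{R/2}. \tag{12}$$
The next two claims apply to any initial part of the phase on which (I) holds.

*Claim 1. If $u$ has passed the midpoint of a block of a level $k\ne m$, then $\Phi_k\ge\omega e^{-R}$ at some iterate in the first half of that block.*

A held level has heat between $-\Lambda$ and $2G+C$. So (I) gives $D_k\le3G$ for each step. By (7) and Lemma 3, a step covers only $O(\sqrt G)=o(R)$ of the block. The steps starting in its first half therefore stay in the block and have total length at least $R/3$.

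Suppose all of them start with $\Phi_k<\omega e^{-R}$. The kinks of other levels are at least $R$ away, so (12) applies. We show that each of these steps has length $d=|u^+-u|\ge c_0\sqrt R$, for a small constant $c_0$ depending on $\theta$.

Assume instead that $d<c_0\sqrt R$. Then $\nu'=\nu/\theta\le e^{-R/3}$. Along the trial step of size $\nu'$, the value $u$ moves by at most $c_0\sqrt R/\theta\le\sqrt R$. By (7), $\Phi_k$ grows by a factor of at most $e^{R/4}$ if $c_0$ is small. The other held levels keep $\Phi_l=O(\omega)$ and $\psi_l''=O(e^{-R})$. Each $\delta_l$ changes by at most $\sqrt R\,|\dot u|\sup\psi_l''$. The remaining walls stay negligible.

By (6), the walls thus contribute at most $\omega e^{5\Lambda}+\omega e^{-R/2}\dot u^2$ to $\varphi''$ on $[0,\nu']$. The pins contribute $O(|\varphi'(0)|)$. Hence
$$\varphi'(\nu')-\varphi'(0)\le\omega+\omega e^{-R/3}|\dot u|+o(|\varphi'(0)|).$$

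On the other hand, $|\varphi'(0)|\ge cW|\dot u|$. In an ordinary step this follows from $|\varphi'(0)|\ge A\dot u^2/3-\omega$. In a fast step it follows from $|\varphi'(0)|\ge cP\dot\lambda^2$ and $2P\dot\lambda=(1+o(1))W|\dot u|$. So $\varphi'(\nu')=(1-o(1))\varphi'(0)$, which contradicts (3).

These steps therefore have $\sum D_k\ge c\sum d^2\ge cR^{3/2}=cM^{15}$. By (12) they also have $\sum|\nu\delta_k|=o(1)$. So $H_k$ rises by more than $3G$, which is impossible. This proves Claim 1.

*Claim 2. The time elapsed in the phase is $O(T)$.*

Enlarge the interval spanned by each cluster by $R$ on both sides. This gives at most $M$ intervals, of total length $O(M^2R)$. Define
$$V=\max\Big(0,\ \Lambda+1+\max_{k\ne m}\log(\Phi_k/\omega)\Big)=O(\Lambda).$$
Levels with $H_k\ge G/2$ have $\delta_k=1+o(1)$. The others have $\log(\Phi_k/\omega)\le-G/2$. So by (I), a step raises $V$ by at most $\max_kD_k$. We divide the steps into four kinds, using a small constant $c_1$.

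1. The first step, and steps that contain an endpoint of an enlarged interval. There are $O(M)$ of these. They take time $O(M)$ and raise $V$ by $O(M\Lambda)$.
2. Steps outside all the intervals. By (12) and Lemma 3, their total time and total contribution to $V$ are $o(1)$.
3. Steps inside an interval with $|\dot u|\ge c_1$. They take time $O(M^2R)$. Such a step of length $d$ raises $V$ by at most $C\min(d^2,\Lambda)\le CMd$. The total rise is $O(M^3R)=O(T)$.
4. Steps inside an interval with $|\dot u|<c_1$. These are ordinary and have $A\ge0.8W/c_1$, so $V\ge1$. Also $D_k\le C\nu^2c_1^2\le\nu/4$. Each of them lowers $V$ by at least $\nu/2$.

Since $V\ge0$, the last kind takes time $O(T)$. This proves Claim 2.

*Verification of (I).* For $k\ne m,j$, it follows from (11) and Claim 2. For $j$ there are two cases.

If $m=1$, then $|\alpha_1\beta_j/\beta_1|\le2\varepsilon M|\alpha_j|=o(|\alpha_j|)$. So $\gamma_j=O(|\alpha_j|)$ always, and $\gamma_j\le-0.8|\alpha_j|$ in ordinary steps. The fast steps again take total time at most $\sqrt\omega$. Lemma 2 keeps $e^{H_j}\ge|\alpha_j|/5$, and hence $\delta_j=O(1)$.

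If $m\ne1$, then $j=1$. The first step has $\delta_1=O(1)$ by Lemma 6(a). In either direction of travel, the first block met belongs to level 1. By Claim 1, $u$ cannot pass its midpoint before $\Phi_1\ge\omega e^{-R}$. Until that happens (12) applies, so the steps after the first have
$$\sum|\nu\delta_1|\le MBe^{-R/2}e^{2\Lambda}=o(1).$$
Once it happens, Claim 2 keeps $H_1\ge G-O(T)$. This proves (I).

*The next move.* If $m\ne1$, then $u$ crosses $a_m\ge2$ consecutive clusters. One of them has odd index and so has a block of every level. By the two claims, $H_k=\log s_k-O(T)$ for every $k\ne m$ at the end. The iterate is ready for the flip of level 1.

If $m=1$, then $u$ crosses only the cluster whose index is the key. Let $m'=\pi(\text{key})$. Every level other than 1 and $m'$ ends with heat $2G-O(T)$. Level $m'$ is improving, so $m'\ne j$. It has no block in this cluster, so its terms $D_{m'}$ are negligible and (11) persists for it. The iterate is ready for the move $m'$.

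The constants in $O(T)$ do not grow from move to move. After each flip with $m\ne1$, all the heat bounds of Definition 2 come afresh from Claims 1 and 2, whose constants do not depend on the earlier ones. ∎

### 4.6. Escape to Infinity

When the program halts, level $n$ fires. It has no opposite side, so nothing stops it. We show that the final vertex is then preserved in the limiting direction.

**Lemma 8** (Escape)**.** *Suppose an iterate is ready for $m=n$ in state $\sigma$. After finitely many further tame iterates, every iterate satisfies $\tau_*\ge c$ and $x_2/\tau_*=\sigma_2+o(1)$. The time $t$ tends to infinity, $L\to0$, and $w/t$ converges. The limit does not depend on the step sizes, has norm at most $\omega^{-2}$, and has $\tau_*=1/(3\kappa)$.*

*Proof.* Landing and waiting proceed as in Lemma 7, up to the first step with $S_n+\nu\delta_n>B$. That step starts at a tame iterate, where $\delta_k=O(1)$ for $k<n$. These levels do not involve $x_n$, so $u$ changes by $o(1)$. After the step, Lemma 6 gives
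$$S_n\ge B-1,\qquad |\tau_i-1|\le2\omega^{0.4},\qquad 0\le\lambda\le C,\qquad S_k=(1+o(1))\log(1/\omega)\quad(k<n).$$
Restart the time $t$ here.

For $k<n$, the *active* wall of level $k$ is the wall on side $\sigma_k$ whose index in (5) is the number of kinks below $u_\sigma$. Let $Y_k$ be the margin of its instance. Call all other walls *remote*. The forms $(Y,\tau,\lambda)$ are linear coordinates. In them the remote margins have moderate coefficients, except that those of $\lambda$ are bounded by $\omega^{-1-o(1)}$.

Put $\Delta=\max_i|\tau_i-\tau_*|$. We show by induction that
$$\text{each pin margin is }t+O(1),\qquad Y_k=Y_k(0)+t+o(1),\qquad \Delta\le\omega^{1/3},\qquad \tau_*\ge c(1+t). \tag{13}$$

*Remote walls.* Let $x'=x/\tau_*$. Then $w_i=\tau_*f_i(x')+o(1)$ for every wall. By (13), the active walls have $0\le f_i(x')=O(M^{16})$. Solving these $n-1$ equations gives $X_k(x')=O(e^{-G/2})$ for $k<n$. Hence $x_2'=\sigma_2+o(1)$, and every remote wall of a level $k<n$ has $f_i(x')\ge B/3$.

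The walls of level $n$ and wall $*$ start with margin at least $B-2$. Their coefficient of $\lambda$ is at least $1/\omega$. They increase at speed more than $B$, since we will see that $\dot\lambda\ge1/2$ while $\dot Y_k,\dot\tau_i=O(1)$. So every remote margin is at least $cB(1+t)$.

*The Newton direction.* Consider the direction that has $\dot Y_k=r(Y_k)$, gives all $\tau_i$ the same speed, and fits the pins of wall $*$ exactly. Its weighted squared residual is at most $Ce^{-3t}(P\Delta^2+\zeta^2)$, with $\zeta$ negligible. The Newton direction has no larger residual. The pins have $h\ge ce^{-t}$, so each pin margin obeys
$$\dot z=1+e^{-z}+O\big(e^{-t}(\sqrt P\Delta+\zeta)\big). \tag{14}$$
Apart from its own instance, $Y_k$ occurs only in remote walls. So the $Y_k$ component of (1) gives $\dot Y_k=1+O(\sqrt\omega\,e^{-t})$.

Since $\sum\nu e^{-t}=O(1)$, these equations give the first two parts of (13). They also give
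$$\Delta^+\le\Delta+C\nu e^{-t}(\sqrt P\Delta+\zeta),$$
and hence $\Delta\le e^{C\sqrt P}\omega^{0.4}\le\omega^{1/3}$.

For the last part of (13), put $z_+=\kappa\tau_*+\lambda$ and $z_-=-\kappa\tau_*+2\lambda$. Then $\dot\lambda=(\dot z_++\dot z_-)/3\ge1/2$. Initially $z_+-z_-\le2\log2+o(1)$. Apart from errors of total size $o(1)$, a step lowers this difference when it is positive, and otherwise raises it by less than 1. So the bound persists. Using also $z_-\ge t-\log2-o(1)$, we get
$$3\kappa\dot\tau_*=1+2e^{-z_+}-e^{-z_-}+o(1)\ge1-\tfrac12e^{-z_-}-o(1)\ge1-e^{-t}-o(1).$$
This completes the induction.

*The limit.* These estimates hold along any trial step of size at most 1. On such a step the pin and active margins move by $O(1)$, and the remote walls stay remote. So $\varphi''\le C\varphi''(0)$ on $[0,1]$, and (3) gives $\nu\ge c$. Hence $t\to\infty$ and $L\to0$.

By (14), $\dot\tau_i\to1/(3\kappa)$ and $\dot\lambda\to2/3$. Also $\dot Y_k\to1$. These values determine the limit of $w/t$ and bound its norm. ∎

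### 4.7. Proof of Theorem 1

By Lemmas 5 and 7, the run executes the program of Lemma 4, taking at least one step per flip. Up to the last tame iterate before the escape, $\lambda\le\omega$. The average loss is then at least
$$\frac{P\log(27/4)-o(1)}{4P+n}>0.47.$$
By Lemma 8, the linear form $x_2-\tau_*/2$ has the sign of $\sigma_2-1/2$ at every later iterate. It has the same sign, and size at least $c$, at the limit of $w/t$. This sign is positive exactly when $\xi\in\mathcal L$.

Finally, replace the coordinate $w_*$ by $\omega^{-3}(x_2-\tau_*/2)$ and list it first. This is an invertible rational change of coordinates of polynomial size. It preserves the origin, the margins, the Newton iterates and admissibility. The first coordinate of the limit now has size at least $c\,\omega^{-3}$, while the others have norm at most $\omega^{-2}$. So $\bar w=\pm e_1+O(\omega)$, with the sign given by membership in $\mathcal L$. ∎

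**Remark 1.** All margins stay above $-1$. So the probability clamping of Sun et al. (2014) is never active if its threshold is at most $1/4$. By (14), the run ends with the linear rate of their one-instance example. That rate says nothing about when this last phase begins or which classifier it produces.

**Remark 2.** Theorem 1 is a worst-case statement about linear base learners and steps of size at most one. The features have polynomially many bits but an exponentially large range. We do not prove the corresponding statement for tree base learners, for line search over all $\nu>0$, or for fixed steps that are allowed to increase the loss.
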